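# On Transfer Learning in Functional Single-Index Regression: Which Sources Can Be Used in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning when the target and every source follow functional single-index models. Each task has its own unknown link, and the index functions are close in a reproducing kernel Hilbert space (RKHS) norm. We determine the minimax excess risk and, under a lattice-based hardness assumption, the best excess risk attainable in polynomial time. The second rate is governed by a cascade: a source becomes usable only after the sources already in use have located its index to an accuracy set by its signal strength. One algorithm attains this rate without knowing the strengths, the similarities or the order of the sources. As a consequence, a source too small to affect the minimax rate can improve the best polynomial-time rate from logarithmic to minimax optimal.

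## 1 Introduction

Transfer learning uses related source tasks to improve prediction on a target task. For functional linear regression, Lin and Reimherr [2022] measured relatedness by the RKHS norm of the contrast between slope functions. They analysed a procedure that pools the sources and then debiases on the target, and they left open how to transfer in the functional single-index model.

The linear theory gives simple guidance. Sources contribute through their total sample size, their order is irrelevant, and they improve the rate only if they outnumber the target. With unknown links, much of this survives for estimators with unlimited computing time. All of it fails for efficient estimators.

The reason is that an $\alpha$-smooth link with signal variance $v$ can oscillate at frequency $\omega=v^{-1/(2\alpha)}$. An error $\tau$ in the index damps such an oscillation by $e^{-\omega^2\tau^2/2}$. The task may therefore look like pure noise until $\tau^{2\alpha}\lesssim v$. Once it is visible, it can reduce $\tau$ and expose further tasks. We show that this cascade describes exactly what polynomial-time transfer can achieve.

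### 1.1 Contributions

1. We find the minimax rate when the sources have different sample sizes, signal strengths, contrast radii and unknown links. The links need not be monotone or have a linear component (Theorem 1).

2. We give a polynomial-time algorithm that follows the cascade without knowing it. Its basic step turns a visible task into a functional linear regression, with no linearization error (Theorem 2).

3. We prove that no polynomial-time estimator does better (Theorem 3). The bounds match up to $n^{o(1)}$ if the continuous learning with errors problem (CLWE) is hard for polynomial time. They match up to constants if it is exponentially hard. The main difficulty is that the reduction must produce informative source data without knowing the index that generates them.

Section 2 sets up the problem, Section 3 gives the algorithms, and Section 4 states the theorems. Section 5 works out two examples. Proofs are in the Appendix.

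### 1.2 Related Literature

Transfer in functional linear regression builds on Cai and Yuan [2012]. It was developed by Lin and Reimherr [2022] and, more recently, Yang and Zhou [2026]. For a single functional index model, Chen et al. [2011] proved that polynomial rates are possible. Balasubramanian et al. [2022] estimated the index through Stein's identity when the link has a nonzero mean derivative. Our debias step is a weighted version of theirs. Refining an index by average derivatives goes back to Hristache et al. [2001].

In finite dimensions, Tian [2026] studies multi-source transfer for sparse single-index models. Jones-McCormick et al. [2025] show that a transferred initialization helps stochastic gradient descent, and Abbe et al. [2023] prove an advantage of curricula for parities. We know of no earlier result that identifies the sources usable by an arbitrary efficient estimator together with the resulting rate.

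CLWE was introduced by Bruna et al. [2021]. Song et al. [2021] used it to prove hardness for periodic links, and Li et al. [2024] treated Gaussian label noise. Without sources, our lower bound is essentially their argument placed in a block of principal components. The subject here is the effect of the sources. Lemma 6 uses the rejection and signed kernel ideas of Brennan et al. [2018] and Lou et al. [2024].

## 2 Preliminaries and Notation

### 2.1 Functional Single-Index Regression

For the target $l=0$ and the sources $l\in[L]=\{1,\dots,L\}$, we observe independent pairs
$$Y_i^{(l)}=g_l\big(\langle X_i^{(l)},\beta^{(l)}\rangle\big)+\epsilon_i^{(l)}=\eta_l(X_i^{(l)})+\epsilon_i^{(l)},\qquad i=1,\dots,n_l .$$
The curves are centered Gaussian elements of $L^2$. The errors are $N(0,1)$ and independent of the curves. The excess risk of a predictor $\hat\eta$ is $\mathcal E(\hat\eta)=\mathrm E_X[\hat\eta(X^{(0)})-\eta_0(X^{(0)})]^2$.

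Each $\beta^{(l)}$ lies in the RKHS of a kernel $K$. Write $\beta^{(l)}=L_{K^{1/2}}f_l$ and $W=L_{K^{1/2}}X$. Then $\langle X,\beta^{(l)}\rangle=\langle W,f_l\rangle$, and RKHS norms of the $\beta^{(l)}$ become $L^2$ norms of the $f_l$. Let $T^{(l)}$ be the covariance operator of $W^{(l)}$. Put $T=T^{(0)}$ and $\|f\|_T^2=\langle f,Tf\rangle$.

### 2.2 Problem Setup and Transferability

Let $(s_j,e_j)$ be the eigenpairs of $T$. Fix $L$, $\alpha>1$, $B\ge4$ and $R\ge1+s_1^{-1/2}$. The parameter space $\Theta$ is defined by the following conditions.

- Every task has $\|g_l\|_{C^\alpha(\mathbb R)}\le B$, $\|f_l\|_T\ge1$ and $B^{-1}T\preceq T^{(l)}\preceq BT$.
- The target has $\|\beta^{(0)}\|_K\le R$.
- Source $l$ has $\|\beta^{(l)}-\beta^{(0)}\|_K\le h_l$ and $\operatorname{Var}\eta_l(X^{(l)})\ge v_l$, where $h_l,v_l\le1$.

The Hölder norm is the maximum of the sup norms of the derivatives of order less than $\alpha$ and the Hölder constant of the last of them. The covariance operators need not commute. We call $N_l=n_lv_l$ the *effective size* of source $l$. For the target we set $n=n_0$, $N_0=n$ and $h_0=0$.

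### 2.3 Notation

Limits are taken as $n\to\infty$, and $O_P$ is uniform over $\Theta$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$. The scores of a curve are $Z_j=\langle W,e_j\rangle/\sqrt{s_j}$.

An estimator is *efficient* if it can be computed and evaluated in time polynomial in $n$. It reads curves through their scores, may be randomized, and may know $T$ and all constants of the class. As is customary for CLWE, rounding at polynomially many bits is ignored.

## 3 Transfer Methodology

### 3.1 The Weighted Debias Step

We first fix a link estimator. Take a compactly supported orthonormal wavelet basis of $L^2(\mathbb R)$ with more than $\alpha$ continuous derivatives. Let $\mathcal B$ be the set of series whose coefficient at level $j\ge0$ and location $k$ is at most $B'2^{-j(\alpha+1/2)}$ in absolute value. Here $B'$ is a large constant, and level $0$ includes the scaling functions. Any given Hölder ball lies in $\mathcal B$ for large $B'$ [Meyer, 1992].

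The *link fit* on $n'$ observations is least squares over the members of $\mathcal B$ that use only terms with
$$2^j(1+2^{-j}|k|)^2\le (n')^{1/(2\alpha+1)}.$$
This is a convex quadratic program.

The debias step takes two current estimates. A *guide* $\tilde f$ makes the signal of the task visible, and an *offset* $\check f$ is the estimate to be corrected.

> **Algorithm 1: Weighted Debias Step**
>
> **Input:** two folds of task $l$; a guide $\tilde f$; an offset $\check f$; an integer $D$; reals $x,y,\sigma$.
>
> **Link step:** Put $U_i=\langle W_i,\tilde f\rangle$. On the first fold, compute the link fit $\hat G$ of $Y$ on $U$. If $l=0$, set $\phi=\hat G'$. If $l\ge1$, set
> $$\phi(u)=\int_0^1\mathrm E\,\hat G'\big(tu+\sigma\sqrt{1-t^2}\,Z\big)\,dt,\qquad Z\sim N(0,1).$$
>
> **Debias step:** On the second fold, of size $n'$, compute
> $$\hat\delta=\operatorname*{argmin}_\delta\ \frac1{n'}\sum_i\big(xY_i\phi(U_i)-yU_i-\langle W_i,\check f+\delta\rangle\big)^2+D^{-2r}\|\delta\|^2 .$$
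>
> **Return** $\check f+\hat\delta$.

Here $r$ is the eigenvalue exponent of Assumption 1 below. For the right $x$ and $y$, the population regression coefficient of $xY\phi(U)-yU$ on $W$ is exactly $f_l$.

### 3.2 Cascade Transfer Learning

The right order of the sources and the right tuning are unknown. We try them all and select on target data.

Let $\mathbb G=n^{-p}\mathbb Z\cap[-n^p,n^p]$, where the large constant $p$ depends on $r$, $\alpha$ and the growth of the sample sizes. Given the eigenfunctions $\hat e_j$ of a sample covariance operator, define
$$\mathcal N_m=\Big\{u=\sum_{j\le m}k_j\,(j/m)^r m^{-1/2}\,\hat e_j:\ k\in\mathbb Z^m,\ \|u\|\le1\Big\}.$$

> **Algorithm 2: Cascade Transfer Learning (CTL)**
>
> **Input:** all datasets; an integer $m$.
>
> **Step 1:** Split each dataset into $2(L+2)^2+3$ equal folds. Build $\mathcal N_m$ from one target fold, and set $\mathcal F=\{0\}$.
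>
> **Step 2:** Perform $(L+2)^2$ rounds, each with two unused folds of every task. In each round, add to $\mathcal F$:
> - all $\check f+xu$ with $\check f\in\mathcal F$, $x\in\mathbb G$ and $u\in\mathcal N_m$;
> - all outputs of Algorithm 1 with $0\le l\le L$, $\tilde f,\check f\in\mathcal F$, $1\le D\le n_l$ and $x,y,\sigma\in\mathbb G$.
>
> **Step 3:** For each $f\in\mathcal F$, compute the link fit of $Y$ on $\langle W,f\rangle$ on an unused target fold. **Return** the predictor with the least squared error on the last target fold.

CTL does not use $h_l$ or $v_l$, and it needs the curves only through the inner products $\langle W_i,W_j\rangle$. By Lemma 3, $\log|\mathcal F|\lesssim m+\log n$.

## 4 Theoretical Results

**Assumption 1.** *$s_j\asymp j^{-2r}$ for some $r>1/2$.*

**Assumption 2.** *Each of $n_l$, $v_l$ and $h_l$ is a fixed power of $n$, up to rounding, with $h_l=0$ allowed. With $q=\min(r,\alpha)$, every source satisfies $\min(n_l,n)^{-2q/(2q+1)}=o(v_l)$.*

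The last condition says that, with unlimited computation, the signal of each source could be learned from $\min(n_l,n)$ of its own observations.

For $\mathcal S\subseteq\{0,\dots,L\}$ and an integer $m\ge1$, define
$$\tau_m^2(\mathcal S)=\max_{D\ge m}\ \min\Big\{D^{-2r},\ \min_{l\in\mathcal S}\Big(h_l^2D^{-2r}+\frac D{N_l}\Big)\Big\}. \tag{1}$$
This is the squared size of the largest index perturbation, in a block of $D\ge m$ scores, that every task in $\mathcal S$ either need not share or cannot resolve.

Replacing $D$ by $kD$ in (1) gives
$$k^{-2r}\tau_m^2(\mathcal S)\le\tau_{km}^2(\mathcal S)\le\tau_m^2(\mathcal S). \tag{2}$$
Writing $D=n^x$ reduces (1), up to constants, to maximizing a piecewise linear exponent. Hence $\tau_1^2(\mathcal S)$ has the order of a fixed power of $n$.

### 4.1 Minimax Excess Risk

For $\mathcal S\subseteq[L]$, put
$$\psi(\mathcal S)=n^{-\frac{2\alpha}{2\alpha+1}}+\tau_1^2(\mathcal S\cup\{0\}).$$

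**Theorem 1 (Minimax Rate).** *Under Assumptions 1 and 2, some estimator has $\mathcal E=O_P(\psi([L]))$. Conversely, there is $c>0$ such that for all large $n$,*
$$\inf_{\hat\eta}\ \sup_\Theta P\{\mathcal E(\hat\eta)\ge c\,\psi([L])\}\ge1/2 .$$

If all $v_l=1$ and all $h_l=h$, this rate is
$$n^{-\frac{2\alpha}{2\alpha+1}}+\Big(\sum_{l=0}^Ln_l\Big)^{-\frac{2r}{2r+1}}+h^{\frac2{2r+1}}n^{-\frac{2r}{2r+1}}.$$
It is the cost of estimating the link plus a rate of the form found by Lin and Reimherr in the linear model.

### 4.2 Excess Risk in Polynomial Time

Define the *cascade* by $\mathcal S_0=\emptyset$ and
$$\mathcal S_{i+1}=\big\{l\in[L]:\ \big(\tau_1^2(\mathcal S_i)+h_l^2\big)^\alpha\lesssim v_l\big\}. \tag{3}$$
These sets increase, and after at most $L$ steps they reach a limit $\mathcal S_*$. With $m=\lceil\log n\rceil$, set
$$\Psi=\psi(\mathcal S_*)+\Big(\frac{\tau_m^2(\mathcal S_*)}{m}\Big)^{\alpha}. \tag{4}$$

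**Theorem 2 (Upper Bound).** *Under Assumptions 1 and 2, CTL with $m=\lceil\log n\rceil$ is efficient and has $\mathcal E=O_P(\Psi)$.*

The lower bound uses the CLWE problem in dimension $d$. One receives independent pairs $(\mathbf x,\zeta)$ with $\mathbf x\sim N(0,I_d)$ and must decide between two cases.

- *Planted:* $\zeta=\sqrt{8\pi d}\,\langle\mathbf x,w\rangle+d^{-1/2}e \pmod{2\pi}$. Here $e\sim N(0,1)$, and the secret $w$ is a uniform unit vector common to all pairs.
- *Null:* $\zeta$ is uniform and independent of $\mathbf x$.

The advantage of a test is the difference between its acceptance probabilities in the two cases.

**Assumption 3.** *Every test running in time polynomial in $d$ has advantage $o(1)$.*

**Assumption 4.** *For some $c_0>0$, every test running in time $e^{c_0d}$ has advantage $o(1)$.*

In the notation of Bruna et al. [2021], the parameters are $\gamma=2\sqrt d$ and $\beta=(2\pi d)^{-1/2}$. For $\gamma\ge2\sqrt d$ and polynomially bounded $\gamma/\beta$, they give a polynomial-time quantum reduction to CLWE from worst-case GapSVP with approximation factor $\tilde O(d/\beta)$. Assumption 3 thus rests on a standard assumption of lattice cryptography. Assumption 4 is stronger, and is consistent with the best known algorithms.

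**Theorem 3 (Lower Bound).** *Suppose Assumptions 1, 2 and 4 hold. For every efficient estimator $\hat\eta$ there is $c>0$ such that*
$$\sup_\Theta P\{\mathcal E(\hat\eta)\ge c\,\Psi\}\ge1/2\quad\text{for infinitely many }n.$$
*With Assumption 3 in place of Assumption 4, the same holds with $c$ replaced by $n^{-\varepsilon}$, for every $\varepsilon>0$.*

Thus $\Psi$ is the optimal polynomial-time rate in every configuration allowed by Assumption 2, including those on a phase boundary. Sources outside $\mathcal S_*$ do not enter it, however large they are.

## 5 Examples

**A small source.** Let $L=1$, $v_1=1$, $n_1\le n$ and $\alpha\ge r$. The minimax rate is $n^{-2r/(2r+1)}$, with or without the source. The polynomial-time rate is
$$\Psi\asymp n^{-\frac{2r}{2r+1}}+\Big(\frac{h_1^2}{(\log n)^{2r+1}}+\frac{n_1^{-2r/(2r+1)}}{\log n}\Big)^\alpha .$$
Under Assumption 3, the minimax rate is therefore efficiently attainable if and only if
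$$n_1\gtrsim n^{1/\alpha}\qquad\text{and}\qquad h_1\lesssim n^{-r/(\alpha(2r+1))}.$$
The decisive source can be polynomially smaller than the target.

**A ladder of sources.** Let $r=1$, $\alpha=2$ and all $h_l=0$. Take
$$(n_1,v_1)=(n^{1/4},1),\qquad(n_2,v_2)=(n^{3/4},n^{-1/3}),\qquad(n_3,v_3)=(n^2,n^{-1/2}).$$

| Sources available | $\mathcal S_*$ | Minimax rate | Polynomial-time rate |
|---|---|---|---|
| 1, 2, 3 | $\{1,2,3\}$ | $n^{-4/5}$ | $n^{-4/5}$ |
| 1, 2 | $\{1,2\}$ | $n^{-2/3}$ | $n^{-5/9}(\log n)^{-2}$ |
| 1, 3 | $\{1\}$ | $n^{-4/5}$ | $n^{-1/3}(\log n)^{-2}$ |
| 2, 3 | $\emptyset$ | $n^{-4/5}$ | $(\log n)^{-6}$ |

Only the largest source affects the minimax rate. Losing the smallest does the most damage to an efficient estimator.

## 6 Conclusion and Future Work

With unknown links, a source supplies information, and it can also make the information in other tasks computationally accessible. Formulas (1), (3) and (4) quantify both effects.

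The results have limits. The curves are Gaussian, $L$ is fixed, and Theorem 3 is conditional. The rates are worst-case, and the hard instances have weak, oscillating links. CTL establishes what polynomial time permits, but its exhaustive tuning makes the degree of the polynomial large. A practical version and a theory for growing $L$ remain open.

## A Appendix: Proofs

**Conventions for the upper bounds.** Fix $\varepsilon>0$. We work on the intersection of a bounded number of events, each having conditional probability at least $1-\varepsilon$ for large $n$. Constants may depend on $\varepsilon$. Since CTL tries all inputs, we may choose them as functions of the true parameter and of the folds already used.

When one task is under discussion, we drop its label and write $T$ for its covariance. This changes $\|\cdot\|_T$ only by a constant factor. Put $V=\langle W,f\rangle$. For a guide $\tilde f$, put $U=\langle W,\tilde f\rangle$ and
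$$G(u)=\mathrm E[g(V)\mid U=u],\qquad b(u)=\mathrm E[g'(V)\mid U=u],\qquad \Gamma=\frac{\operatorname{Cov}(U,V)}{\operatorname{Var}U}.$$
Then $G'=\Gamma b$. The norm $\|\cdot\|_2$ is taken under the law of $U$.

A guide is *admissible* if $1/(4B)\le\operatorname{Var}U\lesssim1$. In that case $|\Gamma|\le2B(R+1)\sqrt{s_1}$, so $G\in\mathcal B$ when $B'$ is large. A *key* for source $l$ is an admissible guide with $\operatorname{Var}G(U)\gtrsim v_l$.

We use two standard facts about a fold of size $n'$.

**(F1)** Among $M$ uniformly bounded predictors, the one with the least error on the fold has excess risk at most three times the best, plus $O_P(\log(2M)/n')$. This follows from Bernstein's inequality and a union bound.

**(F2)** If $D=o(n')$ and $\lambda=D^{-2r}$, then with probability tending to one the sample covariance satisfies
$$\tfrac12(T+\lambda)\preceq\hat T+\lambda\preceq2(T+\lambda).$$
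Indeed, $\operatorname{tr}[T(T+\lambda)^{-1}]\lesssim D$. Apply to $(T+\lambda)^{-1/2}W$ the Gaussian bound $\mathrm E\|\hat\Sigma-\Sigma\|\lesssim\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/n'}+\operatorname{tr}\Sigma/n'$ of Koltchinskii and Lounici [2017].

### A.1 Proof of Theorem 1

**Upper bound.** Reserve half of each source to find a key by exhaustive search. Split that half into three folds.

1. From the first, build $(R+1)\mathcal N_k$ with $k=\lceil n_l^{1/(2r+1)}\rceil$. Keep the points whose index has sample variance at least $1/(2B)$.
2. On the second, compute a link fit for each kept point.
3. On the third, select the best predictor.

Since $\|\hat T-T\|\to0$, all kept points are admissible. By Lemma 3, one of them is within $O(k^{-r})$ of $f_l$ in $\|\cdot\|_T$. By Lemma 2 and (F1), the selected predictor has squared error $O(n_l^{-2q/(2q+1)})=o(v_l)$. Its index therefore satisfies $\operatorname{Var}G(U)\ge v_l/2$, so it is a key.

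Write $\psi=\psi([L])$. Run CTL on the remaining data, with these keys in the initial list and $m=\lceil2n\psi\rceil$. For $D\ge m$ we have $D/n>\tau_1^2([L]\cup\{0\})$, so the target does not attain the inner minimum in (1). Hence $\tau_m^2([L])\le\psi$.

By Lemma 5(a), $\mathcal F$ contains a function within $O(\sqrt\psi)$ of $f_0$ in $\|\cdot\|_T$. The link is Lipschitz, so Lemma 2 and (F1) give $\mathcal E\lesssim\psi+m/n\lesssim\psi$.

**A family of instances.** In all lower bounds, every task has covariance $T$. Suppose that $D$ attains the maximum in (1), with value $t$, for some $m$ and $\mathcal S$. Let $J=\{D+1,\dots,2D\}$, and define $F(\theta)$ for $\theta\in\mathbb R^D$ by
$$\langle W,F(\theta)\rangle=Z_1+\langle Z_J,\theta\rangle. \tag{5}$$

Call $l\in\mathcal S$ *blind* if $h_l^2D^{-2r}\ge t/2$. Otherwise $N_l\le2D/t$, and we call $l$ *noisy*. Give the target and the noisy sources the index $F(\theta)$, and give the blind sources the index $F(0)$. Give every source in $\mathcal S$ the link $2\sqrt{v_l}\sin$, whose signal variance exceeds $v_l$.

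We have $\|F(\theta)-F(0)\|^2\lesssim D^{2r}|\theta|^2$ and $t\le D^{-2r}$. So the constraints of $\Theta$ hold for these tasks whenever $|\theta|^2\le c_1t$, for a small constant $c_1$.

**Lower bound.** Fixing all indices and all source links leaves a univariate regression problem. This gives the term $n^{-2\alpha/(2\alpha+1)}$ [Stone, 1982].

For the other term, let $\mathcal S\subseteq[L]$ and suppose that only the target and the sources in $\mathcal S$ are observed. Use (5) with $t=\tau_1^2(\mathcal S\cup\{0\})$ and target link $2\sin$. We may assume $t\ge n^{-2\alpha/(2\alpha+1)}$, so that $D\ge nt\to\infty$.

Draw $\theta$ uniformly from $\{\pm\sqrt{c_1t/D}\}^D$. The target is noisy. Comparing with $\theta=0$ bounds the mutual information between $\theta$ and the data by
$$2\sum_{l\text{ noisy}}N_l|\theta|^2\le4(L+1)c_1D.$$

Next, $\mathrm E[\eta_0Z_J]=2e^{-(1+|\theta|^2)/2}\theta$. By Bessel's inequality, if $\mathcal E(\hat\eta)<c_1t/16$, then the signs of $\mathrm E_X[\hat\eta Z_J]$ and $\theta$ differ in at most $D/4$ places. A Hamming ball of that radius has mass at most $e^{-D/8}$. Fano's inequality, in the form of Duchi and Wainwright [2013], gives
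$$P\{\mathcal E(\hat\eta)<c_1t/16\}\le\frac{4(L+1)c_1D+\log2}{D/8}\le\frac1{10} \tag{6}$$
for small $c_1$ and large $n$. Taking $\mathcal S=[L]$ finishes the proof. □

### A.2 Proof of Theorem 2

**Efficiency.** The list $\mathcal F$ has polynomial size. To work with finitely many scores, keep the first $n^p$ of each curve. Projecting the indices accordingly changes the law of the data by $o(1)$ in total variation, and changes $\eta_0$ by $o(1/n)$ in squared norm. The argument below uses only the upper bound $s_j\lesssim j^{-2r}$, so it applies to the truncated model.

**Every source in $\mathcal S_*$ receives a key.** Suppose $\mathcal F$ contains keys for $\mathcal S_i$, and let $l\in\mathcal S_{i+1}$. By Lemma 5(a) and (3), after $L+1$ more rounds $\mathcal F$ contains $\tilde f$ with
$$\|\tilde f-f_l\|_T^2\lesssim\tau_m^2(\mathcal S_i)+h_l^2m^{-2r}\lesssim\min(v_l^{1/\alpha},m^{-2r}).$$
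This guide is admissible. Apply Lemma 1(b) with $M\asymp v_l^{-1/\alpha}$ large enough that $CM^{-\alpha}\le v_l/2$. Then $M(1-\rho^2)\lesssim1$, so $\operatorname{Var}G(U)\gtrsim v_l$. Induction on $i$ gives keys for all of $\mathcal S_*$.

**The target step.** Write $\tau^2=\tau_m^2(\mathcal S_*)$ and $\psi=\psi(\mathcal S_*)$. Lemma 5(a) supplies a guide with $\|\tilde f-f_0\|_T\lesssim\tau=o(1)$, and hence $\Gamma\to1$. Lemma 5(b) supplies an offset $\check f$ and an integer $D$. We claim that one more round gives $\hat f\in\mathcal F$ with
$$\|\hat f-f_0\|_T=o(1),\qquad \|b\|_2^2\,\|\hat f-f_0\|_T^2\lesssim\psi+\psi^{1-1/\alpha}\tau^2. \tag{7}$$

Let $C_1$ be a large constant. If $\|b\|_2^2\le C_1\psi^{1-1/\alpha}$, take $\hat f=\tilde f$.

Otherwise Lemma 2 gives $\|\hat G'-G'\|_2\le\|G'\|_2/2$. The weight $\phi=\hat G'$ then satisfies
$$|\mathrm E\,b\phi|\ge\tfrac13\|b\|_2\|\phi\|_2\gtrsim\|b\|_2^2\ge1/n.$$
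Lemma 4(a) yields $\|\hat f-f_0\|_T^2\lesssim\psi/\|b\|_2^2\le\psi^{1/\alpha}$. This proves (7). At most $(L+1)(L+2)$ rounds have been used.

**The risk.** Combine (7) with Lemma 1(c), Lemma 2 and (F1). For every integer $M\ge1$,
$$\mathcal E\lesssim\psi+M^{-\alpha}+e^{CM\tau^2}\big(\psi+\psi^{1-1/\alpha}\tau^2\big). \tag{8}$$
If $\tau_1^{2\alpha}(\mathcal S_*)\lesssim\psi$, take $M=\lceil\psi^{-1/\alpha}\rceil$. Then (8) is $O(\psi)$.

Otherwise both sides of that comparison are powers of $n$, and (2) gives $\psi\le n^{-c}\tau^{2\alpha}$ for some $c>0$. The last bracket in (8) is then at most $2n^{-c(1-1/\alpha)}\tau^{2\alpha}$. Take $M=\lceil c'\log n/\tau^2\rceil$ with $c'$ small. Then (8) is $O((\tau^2/\log n)^\alpha)$. □

### A.3 Proof of Theorem 3

Suppose that an efficient estimator has risk below the asserted level with probability greater than $1/2$, throughout $\Theta$ and for all large $n$. We construct CLWE tests whose running time is a fixed polynomial in $n$.

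Set $n=\lfloor e^{d/A}\rfloor$ under Assumption 4 and $n=d^A$ under Assumption 3, where $A$ is a large integer. The tests then meet the relevant time bound, and $\sum_ln_le^{-d}\to0$.

Call a source outside $\mathcal S_*$ *remote* if $h_l^{2\alpha}\not\lesssim v_l$, and *dormant* otherwise. By (3) and Assumption 2, there is $c_2>0$ such that
$$h_l^{2\alpha}\ge n^{c_2}v_l\ \ \text{for remote }l,\qquad \tau_1^{2\alpha}(\mathcal S_*)\ge n^{c_2}v_l\ \ \text{for dormant }l. \tag{9}$$
We take $A$ large enough that $d^{(2r+1)\alpha}=o(n^{c_2})$.

**Step 1: Embedding CLWE in a task.** Suppose we know a function $f^\circ$, a number $\varrho\lesssim d^{-r}$, a block $J$ of scores, and a $|J|\times d$ matrix $O$ with orthonormal columns. Put
$$\omega=\sqrt{8\pi d}/\varrho,\qquad a=\omega^{-\alpha}.$$
Then $a\le1/d$ for large $d$.

From a CLWE pair $(\mathbf x,\zeta)$, build a curve with $Z_J=O\mathbf x+(I-OO^\top)\xi$. Here $\xi$ and all other scores are fresh standard Gaussians. Form the phase $\zeta'=\zeta+\omega\langle W,f^\circ\rangle$, and convert it to a response by Lemma 6.

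In the planted case, $\zeta'=\omega V+d^{-1/2}e \pmod{2\pi}$, where
$$V=\langle W,f^\circ\rangle+\varrho\langle Z_J,Ow\rangle.$$
Up to total variation $O(e^{-d})$, we obtain an observation with index $V$ and link $a\cos(\omega\,\cdot)$. This link has Hölder norm at most $2$. When $\operatorname{Var}V\ge1$, its signal variance is at least $a^2/4\asymp(\varrho^2/d)^\alpha$.

In the null case, $\zeta'$ is uniform and independent of the curve. The observation can then be generated without knowing $f^\circ$.

Generate each remote source in this way from its own independent CLWE stream. Use $f^\circ=f_0$, $J=\{d+1,\dots,2d\}$, $O=I$ and $\varrho=h_l\sqrt{s_{2d}}$. Its contrast has norm at most $h_l$, and its signal variance exceeds $v_l$ by (9).

**Step 2: The case $\tau_1^{2\alpha}(\mathcal S_*)\lesssim\psi(\mathcal S_*)$.** Here $\Psi\asymp\psi(\mathcal S_*)$. No source is dormant, since
$$\psi(\mathcal S_*)\le\psi(\emptyset)\asymp n^{-2q/(2q+1)}=o(v_l).$$
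If the link term dominates $\psi(\mathcal S_*)$, Theorem 1 gives the result.

Otherwise consider the following test. It samples $\theta$ and the data behind (6) for $\mathcal S=\mathcal S_*$, and adds the remote sources. It runs the estimator and clips the output to $[-2,2]$. Since it knows $\theta$, it can estimate the excess risk within $o_P(t)$ from $n^3$ fresh curves. It accepts if the estimate is below $c_1t/32$.

With all streams planted and $c$ small, the test accepts with probability at least $1/2-o(1)$. With all streams null, the remote data are independent of $\theta$, and (6) bounds this probability by $1/10+o(1)$. Switching the streams one at a time contradicts the hardness assumption.

**Step 3: The remaining case.** Now $\Psi\asymp(\tau_m^2(\mathcal S_*)/m)^\alpha$. Use (5) with $t=\tau_d^2(\mathcal S_*)$. The maximizer satisfies $d\le D\le t^{-1/(2r)}$, so $D$ is polynomial in $n$. Consider the prior
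$$\theta\sim N(0,\kappa I_D),\qquad \kappa=\frac{c_1t}{2D}.$$
It satisfies $|\theta|^2\le c_1t$ with probability $1-o(1)$.

The blind sources do not depend on $\theta$. The noisy sources do, so we generate them first and then hide the secret in the posterior.

*Linearization.* Replace the regression function of each noisy source by
$$2\sqrt{v_l}\,\big(\sin Z_1+\langle Z_J,\theta\rangle\cos Z_1\big).$$
The Kullback–Leibler cost is $O(N_l|\theta|^4)=O(Dt)=O(D^{1-2r})=o(1)$.

These sources now form a Gaussian linear model in $\theta$. With probability $1-o(1)$, the squared operator norm of its design is
$$O\Big(\sum_{l\text{ noisy}}v_l(n_l+D)\Big)=O(1/\kappa).$$
On that event the posterior is $N(\bar\theta,\Sigma)$ with $\Sigma\succeq c_3\kappa I$.

*Hiding the secret.* Draw the noisy data from their marginal law, and compute $\bar\theta$ and $\Sigma$. Fix a small $\iota\le c_3/2$. Draw $\theta^\circ\sim N(\bar\theta,\Sigma-\iota\kappa I)$ and a uniformly random $D\times d$ orthonormal frame $O$. Define
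$$\theta=\theta^\circ+\varrho\,Ow,\qquad \varrho^2=\iota\kappa D\asymp t.$$
The test knows every ingredient except $w$.

If $\varrho Ow$ were replaced by $\sqrt{\iota\kappa}\,\xi$ with $\xi\sim N(0,I_D)$, then $\theta$ would have exactly the posterior law. Couple the two by $Ow=\xi/|\xi|$. Their mean squared distance is
$$\iota\kappa\,\mathrm E\big(|\xi|-\sqrt D\big)^2\le2\iota\kappa.$$
The covariance of $\theta^\circ$ is at least $c_3\kappa I/2$. By convexity, the divergence between the two laws of $\theta$ is at most $2\iota/c_3$. Choose $\iota$ so that their total variation distance is at most $1/10$.

*Completing the data.* Generate the target and all dormant sources by Step 1 from one common stream, using $f^\circ=F(\theta^\circ)$ and the present $J$, $O$ and $\varrho$. They all have index $F(\theta)$. Their link is deterministic, because $\varrho$ is. By (2) and (9), $a^2/4\ge v_l$ for every dormant source. Finally, add the blind and the remote sources.

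With all streams planted, the joint law of the parameter and the data is within $1/10+o(1)$ of a Bayesian model with prior on $\Theta$. Moreover $a^2\asymp(t/d)^\alpha$. By (2), this is at least a constant multiple of $\Psi$ when $d\asymp\log n$, and of $n^{-(2r+1)\alpha/A}\Psi$ when $n=d^A$. So for small $c$, or respectively large $A$, the estimator has $\mathcal E\le a^2/16$ with probability at least $1/3$.

*The test.* Clip $\hat\eta$ to $[-a,a]$. Take $d$ fresh pairs from the common stream, with curves $X_i$ and phases $\zeta_i'$. Accept if
$$\frac1{ad}\sum_{i\le d}\hat\eta(X_i)\cos\zeta_i'>\frac1{10}.$$

In the planted case, on the event $\mathcal E\le a^2/16$, the conditional mean of this statistic is
$$e^{-1/(2d)}a^{-1}\mathrm E_X[\hat\eta\cos(\omega V)]\ge e^{-1/(2d)}\big(\tfrac12-\tfrac14\big).$$
In the null case the conditional mean is zero. By Hoeffding's inequality, the test accepts with probability at least $1/3-o(1)$ when all streams are planted, and $o(1)$ when all are null.

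Switch the remote streams to null one at a time. During these switches the test generates the common stream itself, so it knows $f_0$. Then switch the common stream. At that point the remote data are null and do not require $f_0$. Each of these at most $L+1$ switches changes the acceptance probability by $o(1)$, which is a contradiction. □

### A.4 Lemmas

Let $H_j$ denote the orthonormal Hermite polynomials.

**Lemma 1.** *Let $g$ lie in a fixed multiple of $\mathcal B$. Let $V\sim N(0,\sigma_V^2)$ with $\sigma_V\asymp1$, and write $g(V)=\sum_jc_jH_j(V/\sigma_V)$. Let $\rho=\operatorname{corr}(U,V)$. Then $1-\rho^2\le\|f-\tilde f\|_T^2/\sigma_V^2$, and the following hold for every $M\ge1$.*

*(a) $\sum_{j>M}c_j^2\le CM^{-\alpha}$, and $\mathrm Eg'(V)^2\lesssim M\,\mathrm Eg(V)^2+M^{1-\alpha}$.*

*(b) $\operatorname{Var}G(U)\ge\rho^{2M}\big(\operatorname{Var}g(V)-CM^{-\alpha}\big)$.*

*(c) For every $\hat f$,*
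$$\mathrm E\operatorname{Var}\big(g(V)\mid\langle W,\hat f\rangle\big)\le CM^{-\alpha}+\rho^{-2M}\|b\|_2^2\,\|f-\hat f\|_T^2.$$

*Proof.* The bound on $\rho$ holds because $\operatorname{Var}(V\mid U)\le\mathrm E(V-U)^2$.

(a) Split the wavelet series at the level $2^i\asymp\sqrt M$, and let $k=\lfloor\alpha\rfloor+1$. This gives $g=g_1+g_2$ with
$$\|g_1^{(k)}\|_\infty\lesssim M^{(k-\alpha)/2},\qquad\|g_2\|_\infty\lesssim M^{-\alpha/2}.$$
The tail bound follows from the identity
$$\sum_jj(j-1)\cdots(j-k+1)\,c_j(g_1)^2=\sigma_V^{2k}\,\mathrm Eg_1^{(k)}(V)^2.$$
Summing the tail bound over dyadic blocks gives $\sum_{j>M}jc_j^2\lesssim M^{1-\alpha}$. Since $\sigma_V^2\mathrm Eg'(V)^2=\sum_jjc_j^2$, the second claim follows.

(b) Mehler's formula gives $\operatorname{Var}G(U)=\sum_{j\ge1}\rho^{2j}c_j^2$. Keep the terms with $j\le M$ and use (a).

(c) Mehler's formula also gives $\sigma_V^2\|b\|_2^2=\sum_jj\rho^{2j-2}c_j^2$. Let $\hat\rho$ be the correlation of $V$ with $\langle W,\hat f\rangle$. The left side of (c) equals
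$$\sum_j(1-\hat\rho^{2j})c_j^2\le CM^{-\alpha}+(1-\hat\rho^2)\sum_{j\le M}jc_j^2 .$$
The last sum is at most $\rho^{-2M}\sigma_V^2\|b\|_2^2$, and $1-\hat\rho^2\le\|f-\hat f\|_T^2/\sigma_V^2$. □

**Lemma 2.** *For an admissible guide, the link fit on $n'$ fresh observations satisfies*
$$\|\hat G-G\|_2^2=O_P(\epsilon),\qquad\|\hat G'-G'\|_2^2=O_P(\epsilon^{1-1/\alpha}),\qquad\text{where }\epsilon=(n')^{-\frac{2\alpha}{2\alpha+1}}.$$

*Proof.* Put $k=(n')^{1/(2\alpha+1)}$. The fit uses $O(\sqrt{2^jk})$ terms at each level with $2^j\le k$, so $O(k)$ terms in all. Truncating $G$ to these terms gives a pointwise error $O((1+|u|)^{2\alpha}k^{-\alpha})$. The projection $G^*$ of $G$ on the convex fitting class therefore satisfies $\|G^*-G\|_2^2\lesssim\epsilon$.

Let $\Delta=\hat G-G^*$, and let $P_{n'}$ denote the sample average. Optimality of $\hat G$ and of $G^*$ gives
$$P_{n'}\Delta^2\le2(P_{n'}-\mathrm E)[(Y-G^*)\Delta]\le\|\Delta\|_2\,O_P\big(\sqrt{k/n'}\big).$$
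The last step expands $\Delta$ in an orthonormal basis and uses $\mathrm E[(Y-G^*)^2\mid U]\lesssim1$.

The possible $\Delta$ form a uniformly bounded star-shaped class of dimension $O(k)$. By Wainwright [2019, Theorem 14.1], $\|\Delta\|_2^2\le2P_{n'}\Delta^2+O_P(k/n')$ uniformly over such a class. This proves the first bound. The second follows from Lemma 1(a), applied to $\hat G-G$ with $M\asymp\epsilon^{-1/\alpha}$. □

**Lemma 3.** *We have $|\mathcal N_m|\le e^{Cm}$. If $\mathcal N_m$ is built from $n'$ curves and $m=o(n')$, then with probability tending to one every $u$ with $\|u\|\le1$ is within $O(m^{-r})$ of $\mathcal N_m$ in $\|\cdot\|_T$.*

*Proof.* The number of $k\in\mathbb Z^m$ with $\sum_jk_j^2(j/m)^{2r}\le m$ is at most
$$e^m\prod_{j\le m}\sum_{i\in\mathbb Z}e^{-i^2(j/m)^{2r}}\le e^m\prod_{j\le m}3(m/j)^r\le(3e^{1+r})^m.$$
These points can be listed by depth-first search.

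Given $u$, round its first $m$ coordinates toward zero and drop the others. By (F2) with $D=m$, the sample eigenvalues satisfy $\hat s_j\lesssim j^{-2r}$ for $j\le m+1$. Again by (F2), the squared error is at most
$$2\sum_{j\le m}\frac{\hat s_j(j/m)^{2r}}m+2\hat s_{m+1}+2m^{-2r}\lesssim m^{-2r}.\qquad\square$$

**Lemma 4.** *Run Algorithm 1 with an admissible guide, an offset satisfying $\|\check f\|_T\lesssim1$, and $\log n\le D=o(n_l)$. Put $\mu=(\mathrm E\,b\phi)^2/\|\phi\|_2^2$.*

*(a) If $|\mathrm E\,b\phi|\gtrsim1/n$, then for suitable $x,y\in\mathbb G$ the output satisfies*
$$\|\hat f-f\|_T^2=O_P\Big(\inf_u\big\{\|f-\check f-u\|_T^2+D^{-2r}\|u\|^2\big\}+\frac D{n_l\mu}\Big).$$

*(b) If the guide is a key for source $l$, then for suitable $\sigma\in\mathbb G$ we have $|\mathrm E\,b\phi|\gtrsim v_l$ and $\mu\gtrsim v_l$. So (a) holds with last term $D/N_l$.*

*Proof.* (a) Let $\sigma_U^2=\operatorname{Var}U$, and decompose $W=U\,T\tilde f/\sigma_U^2+W^\perp$. The part $W^\perp$ is independent of $U$, and its covariance with $V$ is $T(f-\Gamma\tilde f)$. Gaussian integration by parts, conditionally on $U$, gives
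$$\mathrm E[Y\phi(U)W]=T\big\{(\mathrm E\,b\phi)f+c\tilde f\big\},\qquad c=\frac{\mathrm E[YU\phi]}{\sigma_U^2}-\Gamma\,\mathrm E\,b\phi .$$
Note that $|c|\lesssim\|\phi\|_2$.

Choose $x=1/\mathrm E\,b\phi$ and $y=cx$. Put $\delta=f-\check f$ and
$$Q=xY\phi(U)-yU-\langle W,\check f\rangle.$$
Then $\mathrm E[QW]=T\delta$.

Let $\lambda=D^{-2r}$ and $\delta_\lambda=(T+\lambda)^{-1}T\delta$. Since $\delta_\lambda$ is the minimizer in the stated infimum, that infimum bounds $\|\delta-\delta_\lambda\|_T^2$. Moreover,
$$(\hat T+\lambda)(\hat\delta-\delta_\lambda)=(P_{n'}-\mathrm E)\big[(Q-\langle W,\delta_\lambda\rangle)W\big].$$
With $S=\|(T+\lambda)^{-1/2}W\|^2$, (F2) and Markov's inequality give
$$\|\hat\delta-\delta_\lambda\|_T^2=O_P\big(n_l^{-1}\,\mathrm E[(Q-\langle W,\delta_\lambda\rangle)^2S]\big).$$

It remains to bound this expectation by $O(D/\mu)$. We have $\mathrm E[Y^2\mid W]\lesssim1$ and $\mathrm E[S\mid U]\lesssim D+U^2$. The weight is bounded and $\|\phi\|_2\gtrsim1/n$. Splitting at $U^2=C\log n$ therefore gives $\mathrm E[\phi^2U^2]\lesssim\|\phi\|_2^2\log n$. Hence
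$$\mathrm E[x^2Y^2\phi^2S]\lesssim D/\mu.$$
The rest of $Q-\langle W,\delta_\lambda\rangle$ is Gaussian with variance $O(1/\mu)$. Since $\mathrm ES^2\lesssim D^2$, Cauchy–Schwarz gives the same bound for it.

Finally, the output is affine in $(x,y)$ with coefficients of norm $O_P(1/\lambda)$. Rounding $x$ and $y$ to $\mathbb G$ therefore has a negligible effect.

(b) First take $\sigma=\sigma_U$, and write $\hat G(u)=\sum_j\hat c_jH_j(u/\sigma)$. By Mehler's formula,
$$\phi(u)=\sigma^{-1}\sum_{j\ge1}j^{-1/2}\hat c_jH_{j-1}(u/\sigma).$$
It follows that
$$\Gamma\,\mathrm E\,b\phi=\mathrm E\,G'\phi=\sigma^{-2}\operatorname{Cov}(G,\hat G),\qquad\|\phi\|_2^2\le\sigma^{-2}\operatorname{Var}\hat G .$$
By Lemma 2 and Assumption 2, $\|\hat G-G\|_2^2=o(v_l)$. So $\operatorname{Cov}(G,\hat G)$ and $\operatorname{Var}\hat G$ both equal $(1+o(1))\operatorname{Var}G$, and both claims follow.

Since $\hat G'$ is Hölder continuous, rounding $\sigma$ and using a Riemann sum of polynomial size changes $\phi$ by at most $n^{-2}$ uniformly. This is negligible because $v_l\ge1/n$. □

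**Lemma 5.** *Let $\log n\le m=o(n)$, and suppose $\mathcal F$ contains a key for every source in $\mathcal S\subseteq[L]$.*

*(a) For any task $l$, after $L+1$ more rounds $\mathcal F$ contains $\tilde f$ with*
$$\|\tilde f-f_l\|_T^2\lesssim\tau_m^2(\mathcal S)+h_l^2m^{-2r}.$$

*(b) If $m=\lceil\log n\rceil$, then after $L$ more rounds $\mathcal F$ contains $\check f$ with $\|\check f\|_T\lesssim1$ such that, for some $u$ and some $D\ge m$,*
$$\|f_0-\check f-u\|_T^2+D^{-2r}\|u\|^2+D/n\lesssim\psi(\mathcal S).$$

*Proof.* Let $\mathcal S'=\mathcal S$ for (a) and $\mathcal S'=\mathcal S\cup\{0\}$ for (b). Put $t=\tau_m^2(\mathcal S')$. We maintain a triple $(\check f,u,h)$ with
$$\check f\in\mathcal F,\qquad\|f_0-\check f-u\|_T^2\lesssim t,\qquad\|u\|\le Rh,$$
starting from $(0,f_0,1)$.

While $h^2m^{-2r}>t$, let $D\ge m$ be the largest integer with $h^2D^{-2r}>t$. Then $h^2D^{-2r}\le4^rt$ and $D^{-2r}>t$. By (1), some $k\in\mathcal S'$ satisfies
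$$h_k^2D^{-2r}+D/N_k\le t.$$
In particular $h_k<h$ and $D=o(n_k)$.

If $k=0$, then (b) holds with this $D$, and we stop. Otherwise run Algorithm 1 on source $k$, with its key as guide and $\check f$ as offset. Since $\|u+f_k-f_0\|\le(R+1)h$, Lemma 4 gives an output $\hat f$ with $\|\hat f-f_k\|_T^2\lesssim t$. Continue with the triple $(\hat f,\,f_0-f_k,\,h_k)$.

The radius $h$ decreases strictly, so this takes at most $L$ rounds. If we did not stop at $k=0$, we end with $h^2m^{-2r}\le t$. For (b), take $D=m$. For (a), use one more round to add the point of $x\mathcal N_m$ nearest to $u+f_l-f_0$, where $x$ is $Rh+h_l$ rounded up to $\mathbb G$. Lemma 3 bounds the resulting error. □

**Lemma 6.** *Let $0\le a\le1/d$, with $d$ large. There is a randomized map $\zeta\mapsto Y$, computable in time polynomial in $d$, with the following property. For every $t$, if $\zeta=t+d^{-1/2}e\pmod{2\pi}$ with $e\sim N(0,1)$, then $Y$ is within $O(e^{-d})$ of $N(a\cos t,1)$ in total variation.*

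*Proof.* For $j\le d$, put
$$P_j(\zeta)=2^{-j}\sum_{i=0}^j\binom ji e^{(j-2i)^2/(2d)}\cos\big((j-2i)\zeta\big).$$
Then $\mathrm EP_j(\zeta)=\cos^jt$ and $|P_j|\le2^j$. Let $p_0$ be the standard normal density, and define
$$\ell(y,\zeta)=\sum_{j\le d}\frac{a^jP_j(\zeta)}{\sqrt{j!}}H_j(y).$$

We have $\sqrt{j!}\,|H_j(y)|\le\mathrm E(|y|+|Z|)^j$. For $|y|\le2\sqrt d$, this gives
$$|\ell(y,\zeta)-1|\le\mathrm Ee^{2a(|y|+|Z|)}-1\le1/2.$$
Also $\int\ell p_0=1$ and $\int\ell^2p_0\le e^{4a^2}$. By Cauchy–Schwarz, $\int_{|y|>2\sqrt d}|\ell|p_0=O(e^{-d})$.

Now propose $y\sim N(0,1)$ and accept with probability $\frac12\ell(y,\zeta)\mathbf 1\{|y|\le2\sqrt d\}$. With $O(d)$ trials, the output has a law within $O(e^{-d})$ of the signed density $\ell(\cdot,\zeta)p_0$.

Averaging that signed density over $\zeta$ gives
$$p_0(y)\sum_{j\le d}\frac{(a\cos t)^j}{\sqrt{j!}}H_j(y).$$
This is the Hermite expansion of $p_0(y-a\cos t)$, truncated at degree $d$. The omitted part has $L^1$ norm at most $\big(\sum_{j>d}a^{2j}/j!\big)^{1/2}\le e^{-d}$. □
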